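# Exact and Doubly Exponentially Accurate Knowledge Transfer to Simplified Stochastic Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic networks with binary units are hard to train, which makes it attractive to initialize them from a pre-trained deterministic network (DNN). Lee, Kim, Chong and Shin proved that this is possible for their Simplified-SFNN model with error $O(1/\alpha)$, where the gain $\alpha$ must tend to infinity. We show that the gain can stay fixed if the stochastic layer receives a few auxiliary units. With $K$ such units the error is $\exp(-\Omega(2^{K/2}))$ for all widths, and with finitely many it is exactly zero. We also prove lower bounds that hold for every choice of parameters. For ReLU networks at fixed gain, accuracy $\varepsilon$ takes $\Theta(\log\log(1/\varepsilon))$ auxiliary units, and $(1+o(1))\log_2\log(1/\varepsilon)$ if the weights have fixed precision. Without auxiliary units, the optimal error is $\Theta(\alpha^{-2})$.

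## 1 Introduction

Stochastic feedforward neural networks (SFNNs) use random binary units to model one-to-many mappings and to regularize learning. Since these units obstruct backpropagation, one would like to start from the parameters of a trained DNN. For this purpose Lee et al. [1] introduced Simplified-SFNN, in which the layer above a stochastic layer averages out its randomness. Their main theorem converts a DNN into a Simplified-SFNN that computes nearly the same mapping.

The conversion shrinks the weights until a sigmoid is almost linear, and then restores the signal with a large gain $\alpha$. The error bound is proportional to $1/\alpha$. This leaves open whether the gain has to diverge, whether the mapping can be preserved exactly, and what the best conversion is.

**Contribution.** We answer these questions within the model of [1]. Our constructions add $K$ ordinary binary units to the stochastic layer, and our lower bounds show that such units are necessary. The table gives the results for ReLU networks with hidden widths $N_1,N_2$ and normalized weights.

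| Setting | Achievable | Unavoidable in the worst case |
|---|---|---|
| $K=0$, from [1] | error $O(\alpha^{-1})$ | not studied |
| $K=0$ | error $O(\alpha^{-2})$ | error $\Omega(\alpha^{-2})$ |
| Fixed gain, error $\varepsilon$ | $K\le 2\log_2\log\frac1\varepsilon+O(1)$ | $K\ge(1-o(1))\log_2\log\frac1\varepsilon$ |
| The same, fixed-precision weights | $K\le \log_2\log\frac1\varepsilon+O(1)$ | $K\ge(1-o(1))\log_2\log\frac1\varepsilon$ |
| Fixed gain, error $0$ | $K=O(N_1N_2)$ | $K\ge N_1/3-1$ if $N_2\ge2$ |

To our knowledge, no improvement of the transfer theorem of [1], and no lower bound for this problem, has appeared before.

## 2 Simple Transformation from DNN to Simplified-SFNN

### 2.1 Preliminaries for Simplified-SFNN

Let $D$ be a compact set of inputs, such as a finite dataset or a cube. Let $f:\mathbb R\to[0,\infty)$ be 1-Lipschitz. We write $t_+=\max\{t,0\}$ for ReLU, $\sigma(t)=1/(1+e^{-t})$ for the sigmoid, and $\operatorname{clip}_I$ for the projection onto an interval $I$. The $\ell$-th layer of a DNN consists of the $N_\ell$ units
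$$\widehat h^\ell_j(\mathbf x)=f\Big(\sum_i\widehat W^\ell_{ij}\widehat h^{\ell-1}_i(\mathbf x)+\widehat b^\ell_j\Big),\qquad \widehat{\mathbf h}^0(\mathbf x)=\mathbf x .$$

In a Simplified-SFNN with two hidden layers [1], the first layer has binary units that are independent given $\mathbf x$, with
$$P(h^1_i=1\mid\mathbf x)=\min\{\alpha_1f(\mathbf W^1_i\mathbf x+b^1_i),1\}.$$
The second layer has $N_2$ deterministic units
$$h^2_j(\mathbf x)=f(G_j(\mathbf x)),\qquad G_j(\mathbf x)=\alpha_2\big(\mathbb E\,s(\mathbf W^2_j\mathbf h^1+b^2_j)-s(0)\big).\tag{1}$$
Here $\alpha_1,\alpha_2>0$, and the experiments of [1] use $s=\sigma$. We call $\alpha_2$ the *gain*. The network has $K$ *auxiliary units* if its stochastic layer has $N_1+K$ units. Its *error* is
$$\operatorname{err}=\max_{j,\ \mathbf x\in D}\big|h^2_j(\mathbf x)-\widehat h^2_j(\mathbf x)\big|.$$

Later work has addressed neighboring questions. Merkh and Montúfar [2] prove universal approximation for binary stochastic networks, and Smirnov [3] proves that sigmoid belief networks represent all strictly positive distributions exactly. These results use exponentially many units and do not transfer a given DNN. Beuzeville, Latz and Higham [4] show that ReLU networks under stochastic rounding are exact in expectation, provided that rounding does not change the signs of the pre-activations.

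Several ideas used below are borrowed. Linearizing a nonlinearity by adding noise is the classical technique of dithering [5, 6], and noise is used to shape activation functions in [7]. Sums of shifted sigmoids appear in [8]. Their relation to rational functions, and the balance of discretization against truncation in the trapezoidal rule, are discussed in [9, 10]. Smirnov [3] uses Brouwer's theorem to pass from approximate to exact representation, and widening a network by copying units goes back at least to [11].

### 2.2 Simple transformation by rescaling

Assume that the first layer of the DNN is not identically zero on $D$. Fix $\gamma\ge\max_{i,\mathbf x\in D}\widehat h^1_i(\mathbf x)$ such that $f$ takes the value $\gamma/2$. Twice the maximum always qualifies. The maximum itself qualifies if $\inf f=0$, as for ReLU, sigmoid and softplus. Put
$$c_{0j}=\widehat b^2_j,\quad p_0=1,\qquad c_{ij}=\gamma\widehat W^2_{ij},\quad p_i=\widehat h^1_i(\mathbf x)/\gamma\quad(i\ge1),\qquad R=\max_j\sum_{i=0}^{N_1}|c_{ij}|,$$
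and assume $R>0$. Then $\widehat h^2_j=f(\widehat G_j)$, where $\widehat G_j=\sum_{i\ge0}c_{ij}p_i$. For an integer $Q\ge1$, we call the DNN *$Q$-level* if all $c_{ij}$ lie in $\Delta\cdot\{-Q,\dots,Q\}$ for some $\Delta>0$.

If we keep the first-layer parameters and set $\alpha_1=1/\gamma$, unit $i$ fires with probability $p_i$. The normalized signals then satisfy
$$t_j:=\frac1R\Big(c_{0j}+\sum_{i\ge1}c_{ij}h^1_i\Big)\in[-1,1],\qquad R\,\mathbb E\,t_j=\widehat G_j .\tag{2}$$

For $s=\sigma$, the transformation of [1] feeds $4Rt_j/\alpha_2$ into $s$, and Theorem 1 of [1] gives $\operatorname{err}\le8R^2/\alpha_2$. Since $|\sigma(t)-\frac12-\frac t4|\le|t|^3/48$, the same transformation in fact satisfies
$$\operatorname{err}\le\frac{4R^3}{3\alpha_2^2}.\tag{3}$$
This observation is elementary. Section 3.2 shows that no choice of parameters with the same network structure improves its order.

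## 3 Transformation from DNN to Simplified-SFNN via Auxiliary Units

### 3.1 Two hidden layers and non-negative activation functions

When $\alpha_1=1/\gamma$, a unit with zero incoming weights and a bias $b$ satisfying $f(b)=\gamma/2$ is a fair coin. A few such coins, shared by the whole upper layer, can replace the diverging gain.

**Theorem 1.** *Let $s=\sigma$ and $K\ge1$.*

*(a) Keep the first layer of the DNN, set $\alpha_1=1/\gamma$, and add fair coins $\xi_1,\dots,\xi_K$. Take the gain $\alpha_2=4R$, and let the argument of $s$ in (1) be*
$$\Lambda\Big(t_j+\sum_{k=1}^K2^{1-k}(2\xi_k-1)\Big),\qquad \Lambda=\pi\,2^{(K-1)/2}.$$
*Then*
$$\operatorname{err}\le5R\exp\big(-\pi\,2^{(K-1)/2}\big).$$

*(b) Suppose that $f$ is ReLU, the DNN is $Q$-level, and $2^{K-1}\ge Q$. For every $\alpha\ge6R$, there is a Simplified-SFNN with $K$ auxiliary units, gain $\alpha$ and*
$$\operatorname{err}\le R\,(6R/\alpha)^{2^{K-1}/Q-1}.$$

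The proof is in Section 5.1. For example, nine coins give error below $10^{-21}R$ at gain $4R$, whereas the bound of [1] needs gain $8\cdot10^{21}R$. To reach a small error $\varepsilon$, part (a) uses upper-layer weights and biases of size at most $3\Lambda=O(\log(R/\varepsilon))$.

With more auxiliary units the error disappears altogether. This holds for any continuous saturating $s$.

**Theorem 2.** *Let $s$ be continuous with finite limits $s(-\infty)<s(0)<s(+\infty)$, and put*
$$a=\frac{2}{\min\{s(+\infty)-s(0),\ s(0)-s(-\infty)\}},$$
*so that $a=4$ for the sigmoid.*

*(a) If $\inf f=0$, every DNN admits a Simplified-SFNN with finitely many auxiliary units, finite parameters, gain $aR$ and $\operatorname{err}=0$. For a $Q$-level DNN, $O(QN_1)$ auxiliary units suffice.*

*(b) If $f$ is ReLU, then for arbitrary real weights, $\operatorname{err}=0$ is achieved with $O(N_1N_2)$ auxiliary units and gain $2aR$.*

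*The implied constants depend only on $s$.*

The proof is in Section 5.2. Fair coins make $s$ nearly linear on average, and rarely firing units cancel what is left.

### 3.2 Why auxiliary units?

One might hope that a better choice of parameters would make the auxiliary units unnecessary. The next theorem rules this out. It places no restriction on the weights and biases in either layer, so every stochastic unit may depend on the input.

**Theorem 3.** *Let $f$ be ReLU, $s=\sigma$, $N\ge4$ and $D=[-1,1]^N$. Consider the DNN*
$$\widehat h^1_i=(x_i)_+\quad(1\le i\le N),\qquad \widehat h^2_1=\frac1N\Big(1+\sum_i(x_i)_+\Big).$$

*(a) Let $K\ge0$, $N=2^{K+1}+K+2$ and $\alpha\ge1$. Every Simplified-SFNN with $K$ auxiliary units and gain at most $\alpha$ has*
$$\operatorname{err}\ge\big(N^{15}\alpha\big)^{-2^{K+1}}.$$

*(b) Add a second upper unit $\widehat h^2_2=\frac1N(1+\sum_i\vartheta_i(x_i)_+)$, where $\vartheta_1,\dots,\vartheta_N\in(0,1)$ are algebraically independent over $\mathbb Q$. Every Simplified-SFNN with $\operatorname{err}=0$ has at least $N/3-1$ auxiliary units, whatever its gain.*

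The proof is in Section 5.3. Combining the bounds gives the optimal costs.

**Corollary 4.** *Let $s=\sigma$. In the worst case over ReLU-DNNs with $R\le2$ and their input sets, the following hold.*

1. *With no auxiliary units and gain at most $\alpha$, the best error is $\Theta(\alpha^{-2})$ as $\alpha\to\infty$.*
2. *With gain at most a fixed $\alpha>12$, error $\varepsilon$ requires, and is achieved with, $\Theta(\log\log(1/\varepsilon))$ auxiliary units. For $Q$-level DNNs with $Q$ fixed, the number is $(1+o(1))\log_2\log(1/\varepsilon)$.*
3. *For fixed $N_2\ge2$, exact transfer requires, and is achieved with, $\Theta(N_1)$ auxiliary units.*

*Proof.* The networks of Theorem 3 have $\gamma=1$ and $R=1+1/N$, and the one in part (a) is 1-level. Item 1 follows from (3) and Theorem 3(a) with $K=0$. For item 2, Theorem 1 gives the upper bounds, while Theorem 3(a) forces $2^{K+1}(15\log N+\log\alpha)\ge\log(1/\varepsilon)$ with $\log N=O(K+1)$. Item 3 follows from Theorems 2(b) and 3(b). $\square$

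### 3.3 Evaluating the transformed network

As in [1], the theorems concern the exact expectation in (1). A Monte Carlo estimate adds sampling error. In Theorem 1(a), drawing $M$ samples of all the units estimates $G_j$ with standard deviation at most $2R/\sqrt M$, which can exceed the sampling error under [1].

One can avoid this increase by summing over the $2^K=O(\log^2(R/\varepsilon))$ coin configurations. Each sample of the original units then contributes a value within $\varepsilon$ of $Rt_j$. This is also the limiting contribution of a sample under [1] as the gain tends to infinity.

## 4 Extensions of the Transformation

### 4.1 Extension to multiple layers

Consider $L$ hidden layers and a set $\mathcal S\subseteq\{1,\dots,L-1\}$ of stochastic layers. As in Theorem 2 of [1], no two of them are consecutive. For $\ell\in\mathcal S$, define $\gamma_\ell$ and $R_\ell$ from layers $\ell,\ell+1$ of the DNN as in Section 2.2. Put
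$$\omega_k=\max_j\sum_i|\widehat W^k_{ij}|,\qquad\Gamma=\sum_{\ell\in\mathcal S}R_\ell\prod_{k=\ell+2}^L\omega_k .$$

**Theorem 5.** *Applying Theorem 1(a) at each $\ell\in\mathcal S$ gives*
$$|h^L_j(\mathbf x)-\widehat h^L_j(\mathbf x)|\le5\Gamma\exp\big(-\pi\,2^{(K-1)/2}\big)\qquad\text{for all }j\text{ and }\mathbf x\in D.$$
*Applying Theorem 2 instead, under its hypotheses, gives $h^L_j=\widehat h^L_j$ on $D$.*

The proof is in Section 5.4. Even if $\Gamma$ grows exponentially with the depth, $2\log_2(L+\log(1/\varepsilon))+O(1)$ coins per stochastic layer give error $\varepsilon$.

### 4.2 Extension to general activation functions

For $f$ of either sign, the model of [1, Section 4.2] subtracts $\frac12\alpha_2s'(0)\sum_iW^2_{ij}$ from $G_j$. We take its firing probabilities to be $\operatorname{clip}_{[0,1]}\big(\frac12+\alpha_1f(\mathbf W^1_i\mathbf x+b^1_i)\big)$. The $\frac12$ is printed inside $f$ in [1], but the transformation there requires it outside. Define $R$ using $\gamma=\max_{i,\mathbf x\in D}|\widehat h^1_i(\mathbf x)|$.

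**Theorem 6.** *In this model with $s=\sigma$, the gain and error bound of Theorem 1(a) are achieved with $K+1$ auxiliary units, for every 1-Lipschitz $f$ that has a zero.*

*Proof.* Set $\alpha_1=1/(2\gamma)$. Then (2) holds with $2h^1_i-1$ in place of $h^1_i$, and a bias at a zero of $f$ gives a fair coin. Add one further unit with zero incoming weights and a bias at which $|f|=\gamma$. This unit is almost surely constant. Choose its outgoing weights so that $\sum_iW^2_{ij}=0$, and cancel its contribution through $b^2_j$. The subtracted term vanishes, and (4) below gives the bound. $\square$

## 5 Proofs of Theorems

### 5.1 Proof of Theorem 1

**Part (a).** Put $n=2^K$ and $\delta=4\Lambda/n$, so that $2\pi^2/\delta=\Lambda\ge\pi$. The coins contribute a variable $Z$ that is uniform on the points $z_l=(l+\frac12)\delta$ with $-n/2\le l<n/2$. Let $F(t)=\mathbb E\,\sigma(t+Z)$. By symmetry $F(0)=\frac12$, and
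$$4\Lambda F'(t)=\delta\sum_{-n/2\le l<n/2}\sigma'(t+z_l).$$
The Schwartz function $\sigma'$ has Fourier transform $\int\sigma'(t)e^{-\mathrm i\omega t}dt=\pi\omega/\sinh(\pi\omega)$. Poisson summation therefore gives
$$\delta\sum_{l\in\mathbb Z}\sigma'(t+z_l)=1+2\sum_{k\ge1}(-1)^k\frac{k\Lambda}{\sinh k\Lambda}\cos\frac{k\Lambda t}{\pi}.$$
Since $\sigma'(t)\le e^{-|t|}$, the terms on the left that are missing from $4\Lambda F'(t)$ sum to at most
$$2e^{-2\Lambda}\cosh t\cdot\frac{\delta}{2\sinh(\delta/2)}\le2e^{-2\Lambda}\cosh t.$$
Integrating from $0$ to $t$, where $|t|\le\Lambda$, we obtain
$$\Big|4\Lambda\big(F(t)-\tfrac12\big)-t\Big|\le e^{-\Lambda}+\sum_{k\ge1}\frac{2\pi}{\sinh k\Lambda}\le\Big(1+\frac{4\pi}{(1-e^{-\pi})(1-e^{-2\pi})}\Big)e^{-\Lambda}\le15e^{-\Lambda}.$$
Dividing by $\Lambda\ge\pi$ yields
$$\big|4\big(F(\Lambda\tau)-\tfrac12\big)-\tau\big|\le5e^{-\Lambda}\qquad(|\tau|\le1).\tag{4}$$
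The coins are independent of $t_j$, so $G_j=4R\,\mathbb E[F(\Lambda t_j)-\frac12]$. By (2) and (4), $|G_j-\widehat G_j|\le5Re^{-\Lambda}$. The claim follows because $f$ is 1-Lipschitz.

**Part (b).** Here we make the units fire sparsely. Put
$$n=2^{K-1},\quad\kappa=\frac{2R}\alpha\le\frac13,\quad n_{ij}=\frac{c_{ij}}\Delta,\quad r=\Big\lceil\frac{2n\Delta}\alpha\Big\rceil,\quad\beta=\frac{2n\Delta}{r\alpha}\le1 .$$
Keep the first layer and set $\alpha_1=\beta/\gamma$. Add a unit $h^1_0$ with constant firing probability $\beta$, and $K-1$ fair coins. All constant probabilities are available because $f$ is ReLU. Define
$$S_j=r\sum_{i\ge0}n_{ij}h^1_i,\qquad U=\sum_{k=0}^{K-2}2^k(2\xi_k-1).$$
Then $\frac\alpha{2n}\mathbb ES_j=\widehat G_j$, and $U$ is uniform on $\{-(n-1),-(n-3),\dots,n-1\}$. Let the argument of $s$ be $\Lambda(S_j+U)$, with $\Lambda$ to be chosen. For every integer $S$,
$$\lim_{\Lambda\to\infty}\mathbb E\,\sigma(\Lambda(S+U))-\frac12=\frac{\operatorname{clip}_{[-n,n]}(S)}{2n}.$$
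Indeed, the limit vanishes at $S=0$. Each unit increase of $S$ within $[-n,n]$ moves exactly one value of $S+U$ onto or off zero, which adds $1/(2n)$. Outside this interval the limit is saturated.

There are finitely many binary configurations, so $G_j$ converges uniformly on $D$. Its limit differs from $\widehat G_j$ by at most $\frac\alpha{2n}\mathbb E(|S_j|-n)_+$.

If $r\ge2$, then $r<4n\Delta/\alpha$ and $|S_j|\le rR/\Delta<2\kappa n<n$, so this quantity is zero.

If $r=1$, let $X=\sum_{i\ge0}|n_{ij}|h^1_i\ge|S_j|$. Its summands are independent and lie in $[0,Q]$, and $\mathbb EX\le\beta R/\Delta=\kappa n$. With $\lambda=\log(1/\kappa)>1$, convexity gives
$$\mathbb Ee^{\lambda X/Q}\le\exp\big((e^\lambda-1)\mathbb EX/Q\big)\le e^{n/Q}.$$
Applying $y_+\le e^{y-1}$ to $y=\lambda(X-n)/Q$, we get
$$\frac\alpha{2n}\mathbb E(X-n)_+\le\frac R{\kappa n}\cdot\frac Q{e\lambda}(e\kappa)^{n/Q}\le\frac R\lambda(3\kappa)^{n/Q-1}.$$
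Since $\lambda>1$, a sufficiently large finite $\Lambda$ gives the stated bound in both cases. $\square$

### 5.2 Proof of Theorem 2

The key step is exact linearization on a finite set.

**Lemma 7.** *Let $s$ and $a$ be as in Theorem 2. Let $T\subset[-1,1]$ consist of $q\ge2$ points at mutual distance at least $\eta$. There are $K\le q+2\log_2(q/\eta)+O(1)$ independent binary variables $\xi_k$ with $P(\xi_k=1)\in(0,\frac12]$, and real numbers $\mu,\nu,w_k$, such that*
$$a\Big(\mathbb E\,s\Big(\mu t+\nu+\sum_kw_k\xi_k\Big)-s(0)\Big)=t\qquad\text{for all }t\in T.$$

*Proof.* See Section 5.5. $\square$

**Part (a).** Keep the first layer, with $\alpha_1=1/\gamma$. Apply Lemma 7 to a finite set $T$ containing all possible values of all the $t_j$. The range of $f$ contains $(0,\gamma/2]$, so each $\xi_k$ can be realized as an auxiliary unit. With gain $aR$ and argument $\mu t_j+\nu+\sum_kw_k\xi_k$, conditioning on $t_j$ gives $G_j=R\,\mathbb Et_j=\widehat G_j$.

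For a $Q$-level DNN, $m=R/\Delta$ is an integer at most $Q(N_1+1)$. We may then take $T=\frac1m\mathbb Z\cap[-1,1]$, which gives the stated count.

**Part (b).** Let $\Delta=R/(N_1+1)$ and $n_{ij}=\operatorname{sgn}(c_{ij})\lceil|c_{ij}|/\Delta\rceil$. Then $\sum_{i\ge0}|n_{ij}|\le m:=2(N_1+1)$.

For each nonzero $c_{ij}$, add a unit $h_{ij}$ with firing probability $p_i\,c_{ij}/(\Delta n_{ij})$. The factor multiplying $p_i$ lies in $(0,1]$. By homogeneity of ReLU, this unit is a rescaled copy of unit $i$, or has constant probability if $i=0$. Summing over these units, the signals
$$t'_j=\frac1m\sum_in_{ij}h_{ij}$$
lie in $\frac1m\mathbb Z\cap[-1,1]$ and satisfy $2R\,\mathbb Et'_j=\widehat G_j$. Now argue as in part (a), with $t'_j$ and gain $2aR$. At most $(N_1+1)N_2+O(N_1)$ units are added. $\square$

### 5.3 Proof of Theorem 3

We use two lemmas. The first shows that, on a suitable slice of the cube, the auxiliary units of any accurate network act as input-independent noise. It treats upper units
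$$\widehat h^2_j=\frac1N\Big(1+\sum_i\vartheta_{ij}(x_i)_+\Big),\qquad\vartheta_{i1}=1,\quad\vartheta_{ij}\in(0,1].$$

**Lemma 8.** *In the setting of Theorem 3, suppose that a Simplified-SFNN with $K<N$ auxiliary units has error $\varepsilon\le N^{-20}$. Put $m=N-K$ and $\varepsilon'=N^{14}\varepsilon$. After relabeling the inputs, there are $q_1,\dots,q_m\in(0,1]$ with the following property.*

*For each $j$, there are a convex combination $F$ of $2^K$ translates of $\sigma$, a vector $\mathbf w\in\mathbb R^m$, and numbers $d_0,\dots,d_m$ such that $|d_i-\vartheta_{ij}/(4N^2)|\le2\varepsilon'$ for $i\ge1$ and*
$$\Big|\alpha_2\,\mathbb E_{\mathbf z}F(\mathbf w\cdot\mathbf h)-d_0-\sum_{i=1}^md_iz_i\Big|\le\varepsilon'\qquad\text{for all }\mathbf z\in\{0,1\}^m.\tag{5}$$
*Under $\mathbb E_{\mathbf z}$, the $h_i$ are independent binary variables with means $q_iz_i$.*

*Proof.* See Section 5.6. $\square$

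The second lemma limits how close to additive a mixture of few sigmoids can be.

**Lemma 9.** *Let $F$ be a convex combination of $n$ translates of $\sigma$, and let $m=2n+2$. For $\mathbf w,\mathbf v\in\mathbb R^m$ and $\alpha_2,v_0\in\mathbb R$, define $\phi(\mathbf h)=\alpha_2F(\mathbf w\cdot\mathbf h)-v_0-\mathbf v\cdot\mathbf h$ on $\{0,1\}^m$. Then there are distinct indices $i_0,i_1\in\{1,\dots,m\}$ such that*
$$|v_{i_1}|\prod_{i\ne i_0,i_1}\big(1-e^{-|w_i|}\big)\le(n+1)\,2^{2n+1}\max_{\mathbf h:\,h_{i_0}=0}|\phi(\mathbf h)|.$$

*Proof.* See Section 5.7. $\square$

**Part (a).** Let $n=2^K$, so that $m=N-K=2n+2$. If $\varepsilon=\operatorname{err}>N^{-20}$, there is nothing to prove. Otherwise apply Lemma 8 with $j=1$, and put $d=1/(8N^2)$. Since $4\varepsilon'\le4N^{-6}\le d$, we have $d_i-2\varepsilon'\ge d$ for $i\ge1$.

Comparing (5) at $\mathbf z=\mathbf 0$ and at the $i$-th unit vector gives $\alpha_2q_i|F(w_i)-F(0)|\ge d$. Also $|F(w)-F(0)|\le1-e^{-|w|}$, because $\sigma(t)\ge e^{-|w|}\sigma(t+|w|)$ and $\sigma\le1$. Setting $v_0=d_0$ and $v_i=d_i/q_i$, we obtain
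$$v_i\ge\frac d{q_i},\qquad1-e^{-|w_i|}\ge\frac d{\alpha q_i}.\tag{6}$$

Define $\phi$ as in Lemma 9. Its expectation under independent binary variables is affine in each of their means. By (5), this expectation is at most $\varepsilon'$ in absolute value when the means lie in $\prod_i\{0,q_i\}$. Any affine function $g$ satisfies $|g(1)|\le(2/q)\max\{|g(0)|,|g(q)|\}$ for $q\in(0,1]$. Applying this one coordinate at a time gives
$$\max_{\mathbf h:\,h_{i_0}=0}|\phi(\mathbf h)|\le\varepsilon'\prod_{i\ne i_0}\frac2{q_i}.\tag{7}$$

Insert (6) and (7) into Lemma 9. All the $q_i$ cancel, leaving $d^{2n+1}\alpha^{-2n}\le(n+1)4^{2n+1}\varepsilon'$. Since $n+1\le N$ and $4/d=32N^2\le N^5$,
$$\varepsilon\ge N^{-15-5(2n+1)}\alpha^{-2n}\ge(N^{15}\alpha)^{-2n}.$$

**Part (b).** We may assume $K<N$ and apply Lemma 8 with $\varepsilon=0$. The same extrapolation shows that, for $j=1,2$,
$$\alpha_2F_j(\mathbf w^j\cdot\mathbf h)=d^j_0+\mathbf v^j\cdot\mathbf h\quad\text{on }\{0,1\}^m,\qquad v^j_i=\frac{\vartheta_{ij}}{4N^2q_i}.\tag{8}$$
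Let $r_j$ be the dimension of the rational span of $v^j_2,\dots,v^j_m$. Bases of the two spans generate a field containing the $m-1$ algebraically independent ratios $v^2_i/v^1_i=\vartheta_i$, $2\le i\le m$. Hence $r_1+r_2\ge m-1$.

Fix $j$ with $r_j\ge(m-1)/2$. On $\{\mathbf h:h_1=0\}$, the sum $\mathbf v^j\cdot\mathbf h$ takes at least $2^{r_j}$ values. By (8), so does $t=\mathbf w^j\cdot\mathbf h$, and each such $t$ is a zero of
$$\alpha_2\big(F_j(t+w^j_1)-F_j(t)\big)-v^j_1.$$
This is a rational function of $e^t$ of degree at most $2^{K+1}$. It is not identically zero, since it tends to $-v^j_1\ne0$ as $t\to-\infty$. Therefore $(N-K-1)/2\le K+1$, that is, $K\ge N/3-1$. $\square$

### 5.4 Proof of Theorem 5

Let $e_k$ be the largest error on $D$ in a deterministic layer $k$, with $e_0=0$. If layers $k-1$ and $k$ are both deterministic, then $e_k\le\omega_ke_{k-1}$.

For $\ell\in\mathcal S$, we have
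$$\gamma_\ell P(h^\ell_i=1\mid\mathbf x)=\min\big\{f(\widehat{\mathbf W}^\ell_i\mathbf h^{\ell-1}(\mathbf x)+\widehat b^\ell_i),\gamma_\ell\big\}.$$
Since $\widehat h^\ell_i\le\gamma_\ell$, this is within $\omega_\ell e_{\ell-1}$ of $\widehat h^\ell_i$. Inequality (4) applies to every binary configuration, whatever its probability. Hence
$$e_{\ell+1}\le\omega_{\ell+1}\omega_\ell e_{\ell-1}+5R_\ell e^{-\Lambda}.$$
Iterating the two recursions proves the first claim. For the second, induction shows that each stochastic layer receives exactly the input it receives in the DNN, so Theorem 2 applies at every step. $\square$

### 5.5 Proof of Lemma 7

All constants in this proof depend only on $s$. The function $\tilde s=a(s-s(0))$ is bounded, with limits $-A$ and $B$ at $-\infty$ and $+\infty$, where $A,B\ge2$. Let $H$ be the step function at zero with these limits, and let $\chi=\operatorname{clip}_{[-A,B]}$. If $V$ is uniform on $[-B,A]$, then $\mathbb EH(t+V)=\chi(t)$ for all $t$.

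*Approximate linearization.* Divide $[-B,A]$ into $2^{K_0}$ equal cells, and let $U$ be uniform on their midpoints. This is an affine function of $K_0$ fair coins. Put $\rho=2^{-K_0/2}$.

The distribution functions of $U$ and $V$ differ by at most $\rho^2$. For each $t$, at most one value of $t+U$ is at distance less than half a cell from zero. At all the other values, $\tilde s(\Lambda\,\cdot)$ converges uniformly to $H$ as $\Lambda\to\infty$. We can therefore fix a finite $\Lambda$ such that
$$\sup_{t\in\mathbb R}\big|\mathbb E\,\tilde s(\Lambda(t+U))-\chi(t)\big|=O(\rho^2).\tag{9}$$

*Correcting units.* Write $T=\{\tau_1<\dots<\tau_q\}$. For $\theta=(\theta_0,\dots,\theta_{q-1})\in\mathbb R^q$, define
$$(J\theta)(t)=\theta_0+\theta_1t+\sum_{k=2}^{q-1}\theta_k(t-\tau_k)_+,\qquad t\in T.$$
The linear map $J$ is inverted by piecewise linear interpolation: $\theta_1$ is the first slope, and $\theta_k$ is the change of slope at $\tau_k$. Since $\eta\le2$, this gives $\|J^{-1}y\|_1\le(4q/\eta)\|y\|_\infty$.

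Let $\|\theta\|_1\le\rho$. For $2\le k\le q-1$, take an independent binary variable $\zeta_k$ with mean $|\theta_k|$. Give it the weight $z_k=-A-\tau_k$ if $\theta_k\ge0$, and $z_k=B-\tau_k$ otherwise. For $|t|\le1$, direct evaluation gives
$$|\theta_k|\big(\chi(t+z_k)-t\big)=\theta_k(t-\tau_k)_++g_k(t),\tag{10}$$
where $g_k(t)=-|\theta_k|(A+t)$ in the first case and $g_k(t)=|\theta_k|(B-\tau_k)$ in the second. Define
$$l_\theta(t)=\theta_0+\theta_1t-\sum_kg_k(t),\qquad\Psi_\theta(t)=\mathbb E\,\tilde s\Big(\Lambda\Big(t+l_\theta(t)+\sum_kz_k\zeta_k+U\Big)\Big).$$
The function $l_\theta$ is affine and is $O(\rho)$ on $[-1,1]$. Take $\rho\le\frac12$ small enough that $|l_\theta|\le1$ there. The value $\Psi_\theta(t)$ is continuous in $\theta$, because $\tilde s$ is bounded and continuous, and $z_k$ jumps only where $\zeta_k$ has mean zero.

Consider the random variable $Y=\chi(t+l_\theta(t)+\sum_kz_k\zeta_k)-t-l_\theta(t)$, which is $O(1)$. There are three cases.

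- If no $\zeta_k$ fires, then $Y=0$.
- If only $\zeta_k$ fires, then $Y=\chi(t+z_k)-t+O(\rho)$. This has probability $|\theta_k|(1+O(\rho))$.
- Two or more fire with probability at most $\rho^2$.

Combining these cases with (9) and (10), we find a constant $C$ such that
$$E_\theta(t):=\Psi_\theta(t)-t-(J\theta)(t)\quad\text{satisfies}\quad\max_{t\in T}|E_\theta(t)|\le C\rho^2.$$

*Fixed point.* Choose $K_0=2\log_2(q/\eta)+O(1)$ so that $\rho$ is as small as required above and $(4q/\eta)C\rho\le1$. Then $\theta\mapsto-J^{-1}E_\theta$ maps the ball $\|\theta\|_1\le\rho$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\Psi_\theta(t)=t$ for all $t\in T$. Discarding the $\zeta_k$ with mean zero leaves at most $K_0+q-2$ binary variables. $\square$

### 5.6 Proof of Lemma 8

Since $\widehat h^2_j\ge1/N>\varepsilon$, we have $G_j=h^2_j$ on $D$. Let $M=N+K\le2N$. Each firing probability has the form $\operatorname{clip}_{[0,1]}(l(\mathbf x))$ with $l$ affine. For non-constant $l$, call $\{l=0\}$ and $\{l=1\}$ *break hyperplanes*. There are at most $2M$ of them.

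*Step 1: each coordinate hyperplane is close to a break hyperplane.* Suppose first that $\varepsilon>0$, and put $r=64NM^4\varepsilon$ and $\delta=4NMr$. Then
$$\varepsilon+\delta\le2^{14}N^7\varepsilon\le\varepsilon'\le N^{-6}.$$
Fix $i$ and the other coordinates $\mathbf x'\in[-1,1]^{N-1}$, and consider the segment $x_i=rt$, $|t|\le1$.

Suppose that every break hyperplane meeting the segment is parallel to it. All firing probabilities are then affine on the segment, so $G_1$ is a polynomial in $t$ of degree at most $M$. Subtracting a constant and multiplying by $N/r$ gives a polynomial $P$ with $|P(t)-t_+|\le1/(64M^4)$ on $[-1,1]$.

Markov's inequality [12] states that $\|P'\|_\infty\le M^2\|P\|_\infty$ on $[-1,1]$ for polynomials of degree at most $M$. Applying it twice gives $\|P''\|_\infty\le2M^4$. Comparing the central second differences of $t_+$ and $P$ at zero, with step $\eta=1/(4M^4)$, yields
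$$\eta\le2M^4\eta^2+\frac4{64M^4}=\frac{3\eta}4,$$
a contradiction.

Thus for every $\mathbf x'$, some break hyperplane can be written as $x_i+\psi(\mathbf x')=0$, with $\psi$ affine and $|\psi(\mathbf x')|\le r$ at this point. One of these functions, say $\psi_i$, satisfies $|\psi_i|\le r$ on a fraction at least $1/(2M)$ of the volume of $[-1,1]^{N-1}$.

If $\psi_i$ has a linear coefficient $c\ne0$, that fraction is at most $r/|c|$ by Fubini's theorem. All its linear coefficients are therefore at most $2Mr$ in absolute value, and $|\psi_i|\le r+4(N-1)Mr\le\delta$ on the whole cube.

We have found affine functions $y_i(\mathbf x)$ such that $\{y_i=0\}$ is a break hyperplane and
$$\|\mathbf y(\mathbf x)-\mathbf x\|_\infty\le\delta\qquad(\mathbf x\in D).\tag{11}$$
If $\varepsilon=0$, apply the argument with positive error bounds tending to zero. There are finitely many break hyperplanes, so (11) holds with $\delta=0$.

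*Step 2: change of coordinates.* By (11), the linear part of $\mathbf y(\mathbf x)-\mathbf x$ has $\ell_\infty$ operator norm at most $\delta<\frac12$. Hence $\mathbf y$ is invertible. For $\mathbf y^*\in[-\frac12,\frac12]^N$, the map $\mathbf x\mapsto\mathbf y^*+\mathbf x-\mathbf y(\mathbf x)$ is a contraction of $D$ into itself, so $\mathbf y^*\in\mathbf y(D)$.

The hyperplanes $\{y_i=0\}$ have independent normals, so they belong to $N$ different units, which we number $1,\dots,N$. If the hyperplane of a unit is $\{l=1\}$, replace its state $h$ by $1-h$ and adjust the upper weights and biases so that every $G_j$ is unchanged. Unit $i$ now has firing probability $\operatorname{clip}_{[0,1]}(\lambda_iu_i)$, where $\lambda_i>0$ and $u_i=\pm y_i$ with a fixed sign.

*Step 3: freezing the remaining units.* The other $K$ firing probabilities depend only on $A\mathbf u$, for some $K\times N$ matrix $A$. Among the columns of $A$, choose a basis of the column space with maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Enlarge the chosen set to $K$ columns and relabel them $m+1,\dots,N$. Then
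$$A_i=\sum_{k>m}\mu_{ki}A_k,\qquad|\mu_{ki}|\le1\qquad(i\le m).$$
Let $\rho=1/(4N)$. For $\tau\in[-\rho,\rho]^m$, set
$$u_i=\tau_i\quad(i\le m),\qquad u_k=-\frac14-\sum_{i\le m}\mu_{ki}\tau_i\in\Big[-\frac12,0\Big]\quad(k>m).$$
By Step 2, these points correspond to inputs in $D$. On this slice, $A\mathbf u$ is constant and units $m+1,\dots,N$ never fire. Averaging over the $K$ units with constant probabilities gives
$$G_j=\alpha_2\big(\mathbb EF(\mathbf w\cdot\mathbf h)-\tfrac12\big),\qquad P(h_i=1)=\operatorname{clip}_{[0,1]}(\lambda_i\tau_i)\quad(i\le m),$$
where $F$ is a convex combination of $2^K$ translates of $\sigma$ that does not depend on $\tau$.

By (11), replacing $\mathbf x$ with $\mathbf y$ changes $\widehat h^2_j$ by at most $\delta$. For $i\le m$, the term $(y_i)_+$ equals $(\tau_i)_+$ or $(\tau_i)_+-\tau_i$. For $k>m$, the term $(y_k)_+$ is affine in $\tau$, because $y_k$ does not change sign. Hence there are numbers $d_0,b_1,\dots,b_m$ such that, on the whole slice,
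$$\Big|\alpha_2\mathbb EF(\mathbf w\cdot\mathbf h)-d_0-\sum_{i\le m}\Big(\frac{\vartheta_{ij}}N(\tau_i)_++b_i\tau_i\Big)\Big|\le\varepsilon'.$$
The expectation is the same at $\tau=\mathbf 0$ and at $\tau=-\rho\,\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. So $\rho|b_i|\le2\varepsilon'$. Taking $\tau=\rho\mathbf z$, $q_i=\min\{\lambda_i\rho,1\}$ and $d_i=\rho(\vartheta_{ij}/N+b_i)$ proves the lemma. $\square$

### 5.7 Proof of Lemma 9

Write $\alpha_2F(t)-v_0=A(e^t)/B(e^t)$, where $A$ and $B$ are polynomials of degree at most $n$. If the translates in $F$ are $\sigma(t+z_l)$, we may take
$$B(u)=\prod_{l=1}^n(1+e^{z_l}u)=\sum_{k=0}^nB_ku^k,\qquad B_k>0.$$
Give each index $i$ a label $k_i\in\{0,\dots,n\}$, using every label exactly twice. Put
$$M_i(k)=\max\{e^{kw_i},e^{k_iw_i}\},\qquad\delta_i(k)=e^{kw_i}-e^{k_iw_i}.$$
Let $k^*$ maximize $B_k\prod_iM_i(k)$, and let $i_0,i_1$ be the two indices with label $k^*$. Since $M_{i_0}(k)\ge M_{i_0}(k^*)$ for every $k$, the label $k^*$ also maximizes
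$$\Pi_k=B_k\prod_{i\ne i_0}M_i(k).$$

Define a linear functional on functions of $\mathbf h$ by
$$\mathcal Lg=\sum_{\mathbf h:\,h_{i_0}=0}g(\mathbf h)\prod_{i\ne i_0}\big(-e^{k_iw_i}\big)^{1-h_i}.$$
For $0\le k\le n$ and $l\ne i_0$, the sum factorizes to give
$$\mathcal L\big(e^{k\mathbf w\cdot\mathbf h}\big)=\prod_{i\ne i_0}\delta_i(k),\qquad\mathcal L\big(h_le^{k\mathbf w\cdot\mathbf h}\big)=e^{kw_l}\prod_{i\ne i_0,l}\delta_i(k).$$
Now $\delta_i(k)=0$ whenever $k_i=k$. So the first expression always vanishes, and the second vanishes unless $(k,l)=(k^*,i_1)$. Terms containing $h_{i_0}$ also contribute zero.

Apply $\mathcal L$ to
$$g(\mathbf h)=B(e^{\mathbf w\cdot\mathbf h})\,\phi(\mathbf h)=A(e^{\mathbf w\cdot\mathbf h})-(\mathbf v\cdot\mathbf h)\,B(e^{\mathbf w\cdot\mathbf h}).$$
Only one term survives. For $i\ne i_0,i_1$ we have $|k^*-k_i|\ge1$, so $|\delta_i(k^*)|\ge(1-e^{-|w_i|})M_i(k^*)$. Therefore
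$$|\mathcal Lg|=B_{k^*}|v_{i_1}|e^{k^*w_{i_1}}\prod_{i\ne i_0,i_1}|\delta_i(k^*)|\ge\Pi_{k^*}|v_{i_1}|\prod_{i\ne i_0,i_1}\big(1-e^{-|w_i|}\big).$$
On the other hand, the triangle inequality gives
$$|\mathcal Lg|\le\max_{h_{i_0}=0}|\phi|\cdot\sum_{k=0}^nB_k\prod_{i\ne i_0}\big(e^{kw_i}+e^{k_iw_i}\big)\le(n+1)\,2^{2n+1}\,\Pi_{k^*}\max_{h_{i_0}=0}|\phi|.$$
Dividing by $\Pi_{k^*}>0$ finishes the proof. $\square$

## 6 Conclusion

A DNN can be transferred to a Simplified-SFNN at fixed gain, either with doubly exponentially small error or exactly. For ReLU networks we determined the optimal error without auxiliary units, the order of the number of units needed for a given accuracy, and its leading constant for fixed-precision weights.

Two gaps remain. For arbitrary real weights, the leading constant lies between $1$ and $2$. For a growing upper layer, exact transfer needs between $\Omega(N_1)$ and $O(N_1N_2)$ auxiliary units. The results concern representation, and the effect of these initializations on fine-tuning has not been tested.

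## References

[1] K. Lee, J. Kim, S. Chong and J. Shin. Simplified stochastic feedforward neural networks. arXiv:1704.03188, 2017.

[2] T. Merkh and G. Montúfar. Stochastic feedforward neural networks: universal approximation. arXiv:1910.09763, 2019.

[3] G. Smirnov. Deep belief networks are exact. arXiv:2609.05572, 2026.

[4] T. Beuzeville, J. Latz and D. J. Higham. Large scale, low precision neural networks can be exact in expectation. arXiv:2612.34793, 2026.

[5] L. G. Roberts. Picture coding using pseudo-random noise. *IRE Transactions on Information Theory*, 8, 1962.

[6] G. Zames and N. A. Shneydor. Dither in nonlinear systems. *IEEE Transactions on Automatic Control*, 21, 1976.

[7] V. Jaltare, J. Leugering and G. Cauwenberghs. Stochastic threshold sampling of exponential family activations and their gradients for efficient in-memory computing and learning. arXiv:2612.06739, 2026.

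[8] V. Nair and G. E. Hinton. Rectified linear units improve restricted Boltzmann machines. *ICML*, 2010.

[9] D. Huybrechs and L. N. Trefethen. Sigmoid functions and multiscale resolution of singularities. arXiv:2303.01967, 2023.

[10] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 56, 2014.

[11] T. Chen, I. Goodfellow and J. Shlens. Net2Net: accelerating learning via knowledge transfer. *ICLR*, 2016.

[12] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
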